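\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}

\begin{document}
\title{The Cost of Repairing the Original Halpern--Pearl Definition
by Adding Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The original Halpern--Pearl definition of causality admits causes that
the updated definition rejects. Halpern showed that any one such cause
can be removed by conservatively adding variables, and left open how
many variables this takes and whether it can be automated. Both
questions are taken up here, for claims ``$X=x$ is a cause of $Y=y$''
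about the variables of a finite recursive model. One binary variable
suffices for one claim. Removing \emph{all} the unwanted causes of an
effect is much more expensive. For a model with $n$ variables, the
worst-case number of extra variables, with unrestricted finite ranges,
is $n/2\pm O(1)$ for one effect and $n\pm O(1)$ for any fixed number of
effects greater than one. When a binary model is given by circuits,
suitable binary variables can be added in polynomial time if and only
if $\mathrm{P}=\mathrm{NP}$, and a deterministic black-box construction
of them needs exponentially many queries. But if the extra variables
may take three values, then a polynomial-time construction makes the
original definition return exactly the updated verdicts. The
constructions let the new equations depend on the context; the lower
bounds just listed hold even if there is only one context.
\end{abstract}

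\section{Introduction}

Halpern and Pearl gave two definitions of actual causality. The
\emph{original} definition (Halpern and Pearl 2001) uses a condition
called AC2(b$'$). After Hopkins and Pearl (2003) found an example where
it admits an implausible cause, the condition was strengthened to
AC2(b), giving the \emph{updated} definition (Halpern and Pearl 2005).
One might instead blame the model. Halpern and Hitchcock (2015)
observed that an extra variable disposes of the example, and Halpern
(2016, Theorem~4.4) proved that this always works: if $X=x$ is a cause
of $Y=y$ under the original definition but not the updated one, then
the original definition also rejects it in some \emph{conservative
extension}, that is, a larger model with the same counterfactuals about
the old variables.

This raises the prospect of returning to the original definition, which
has a lower complexity in binary models (Eiter and Lukasiewicz 2002;
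Aleksandrowicz et al.\ 2014). Halpern (2016, Section~4.4) points to two
obstacles. His proof may add a variable for every witness to the
unwanted cause, and he has no nontrivial bound on the number of
witnesses. And applications such as the analysis of software errors
(Beer et al.\ 2012) would need a way of choosing the variables
automatically. There is also a third obstacle. The theorem treats a
single claim, whereas someone who asks for the causes of $Y=y$ needs
one model in which none of the unwanted causes survives. I know of no
later work that bounds the cost of such a model.

In this paper, I determine how far Halpern's theorem can be improved in
these respects. As in that theorem, causes are single conjuncts,
effects are primitive events, and both involve only variables of the
given model. A single claim turns out to be cheap: although there can
be exponentially many witnesses, one binary variable removes them all.
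The main results concern removing all unwanted causes at once.

\begin{itemize}
\item \emph{The model may have to double in size.} There is a binary
model with $n$ variables in which removing the unwanted causes of two
effects takes at least $n-4$ new variables, however large their ranges.
For $k$ effects, $n+k$ new variables always suffice. For one effect,
the worst case lies between $\lfloor n/2\rfloor-1$ and
$\lfloor n/2\rfloor+1$.
\item \emph{With binary variables, efficient automation is equivalent
to $\mathrm{P}=\mathrm{NP}$.} Here equations are given by circuits.
The lower bound holds for one effect, and even if the extension is
allowed to lose genuine causes. For deterministic constructions that
treat the equations as black boxes, there is an unconditional
exponential lower bound.
\item \emph{A third value makes automation possible.} One
polynomial-time black-box construction handles all effects in all
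contexts and keeps all genuine causes. Applied to a binary model, it
adds only variables with at most three values.
\end{itemize}

The upper bounds use the full freedom of Halpern's notion of
conservative extension; in particular, the new equations may mention
the context. The lower bounds apply to all conservative extensions, and
so to any more demanding notion of an appropriate model.

Section~\ref{sec:review} reviews the definitions.
Section~\ref{sec:one} deals with a single claim.
Section~\ref{sec:count} counts the variables needed for all claims, and
Section~\ref{sec:auto} considers automation.
Section~\ref{sec:conc} discusses what the results mean for the choice
between the two definitions.

\section{Review}\label{sec:review}

\subsection{Causal models}

A \emph{causal model} $M$ has exogenous and endogenous variables, and
an equation $A=F_A$ for each endogenous variable $A$. From now on,
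``variable'' means endogenous variable. There are finitely many
variables, each with a finite range of at least two values; $M$ is
\emph{binary} if all these ranges have size two. All models are
\emph{recursive}: the variables are totally ordered so that $F_A$
depends only on the exogenous variables and the variables preceding
$A$. A \emph{context} assigns values to the exogenous variables, and a
\emph{world} assigns values to the endogenous ones.

A context determines an \emph{actual} value for each variable.
\emph{Whenever a context is fixed, I rename values so that the actual
value of every variable is $0$}, and use $1$ for some other value. I
then omit the context from the notation, and write $F_A(s)$ for the
value of $F_A$ in the world $s$.

An \emph{intervention} $I$ is a set of assignments $A\gets a$ to
distinct variables, which it is said to \emph{set}. Let $I^+$ consist
of the variables that $I$ sets to nonzero values. Let $M[I]$ be the
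unique world that agrees with $I$ and satisfies the equations of the
variables not set by $I$. Say that $I$ \emph{falsifies} $Y=0$ if
$Y\ne0$ in $M[I]$. Two facts are used repeatedly.
\begin{itemize}
\item A variable that precedes every member of $I^+$ is $0$ in $M[I]$.
In particular, if $I$ falsifies $Y=0$, then $I^+\neq\emptyset$.
\item Adding to $I$ assignments that already hold in $M[I]$ does not
change $M[I]$.
\end{itemize}

\subsection{The two definitions of causality}

Only actual events are causes or effects, so I abbreviate ``$X=0$ is a
cause of $Y=0$'' to ``$X$ is a cause of $Y$''. The variables $X$ and
$Y$ are always distinct. For such claims, conditions AC1 and AC3 of
Halpern and Pearl hold automatically, and AC2 can be stated as follows.

\begin{definition}
A \emph{candidate} for $X$ and $Y$ is a pair $(J,x')$, where $J$ is an
intervention that does not set $X$ and $J\cup\{X\gets x'\}$ falsifies
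$Y=0$. An \emph{updated test} of the candidate is an intervention
\[
J'\cup\{X\gets0\}\cup\{A\gets 0: A\in Z\},
\]
where $J'\subseteq J$ and $Z$ is a set of variables not set by $J$. The
test \emph{freezes} the variables in $Z$. It is an \emph{original test}
if $J'=J$. The candidate is an \emph{original} (resp., \emph{updated})
\emph{witness} if no original (resp., updated) test falsifies $Y=0$. If
such a witness exists, $X$ is an \emph{original} (resp.,
\emph{updated}) \emph{cause} of $Y$.
\end{definition}

Being a candidate is AC2(a), passing the original tests is AC2(b$'$),
and passing the updated tests is AC2(b). Every updated cause is an
original cause. If $(J,x')$ is a witness of either kind, then the test
$J\cup\{X\gets0\}$ shows that $x'\ne0$, that $J$ does not set $Y$, and
that $X$ precedes $Y$.

Say that $A$ \emph{deviates} in a world $s$ if $s(A)\neq0$ and
$s(A)\neq F_A(s)$. The next lemma says that an effect can fail only if
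one of its updated causes deviates. It is essentially the comparison of
the modified and updated definitions in (Halpern 2015, Theorem~2.3).

\begin{lemma}\label{lem:min}
If $F_Y(s)\neq0$, then some intervention $I_0$ on variables preceding
$Y$ falsifies $Y=0$ and is such that every $A\in I_0^+$ deviates in
$s$, is set to $s(A)$, and is an updated cause of $Y$. In particular,
if $I$ falsifies $Y=0$ without setting $Y$, then taking $s=M[I]$ gives
such an $I_0$ whose nonzero assignments belong to $I$.
\end{lemma}

\begin{proof}
Let $I_s$ set $A$ to $s(A)$ for each $A$ preceding $Y$ with
$s(A)\ne F_A(s)$. Then $M[I_s]$ agrees with $s$ on the variables
preceding $Y$, so $I_s$ falsifies $Y=0$. Consider all interventions on
variables preceding $Y$ that falsify $Y=0$ and whose nonzero
assignments belong to $I_s$. Let $I_0$ be one with the fewest nonzero
assignments.

Suppose that $X\gets x'$ is a nonzero assignment of $I_0$, and let $J$
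be the rest of $I_0$. The nonzero assignments of an updated test of
$(J,x')$ form a proper subset of those of $I_0$. If the test falsified
$Y=0$, it would not freeze $Y$, and its restriction to the variables
preceding $Y$ would contradict the choice of $I_0$. So $(J,x')$ is an
updated witness. For the last statement, note that a variable that
deviates in $M[I]$ is in $I^+$.
\end{proof}

\subsection{Conservative extensions}

Suppose that $M'$ has the same exogenous variables as $M$, all the
variables of $M$ with their ranges (the \emph{old} variables), and
possibly some \emph{new} variables. It is a \emph{conservative
extension} of $M$ if, in every context and for every intervention $I$
on old variables, $M[I]$ and $M'[I]$ agree on the old variables. This
is equivalent to Halpern's definition (Halpern 2016, Definition~4.2 and
Lemma~4.3). If $F_B$ depends on $A$ in $M$, then $A$ must precede $B$
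in $M'$, since an intervention on $A$ can change $B$.

In the constructions below, $F_A$ always denotes the equation in $M$. I
describe $M'$ one context at a time. The new variables, their ranges,
and their order will not depend on the context, so the descriptions
combine into a single recursive model. In each case the all-zero world
satisfies the new equations, so $0$ is indeed the actual value of every
new variable.

\section{Removing One Cause}\label{sec:one}

Counting witnesses does not give a useful bound on the size of the
extension in Halpern's theorem.

\begin{example}
Let $X,A_1,\ldots,A_m$ be binary variables with constant equation $0$.
Let $Y$ be $1$ if exactly one $A_i$ is $1$, or if $X=1$ and at least
two of the $A_i$ are $1$; otherwise, $Y=0$. A witness for $X$ and $Y$
must set some $A_i$ to $1$, and the updated test that keeps only this
assignment falsifies $Y=0$. So $X$ is not an updated cause of $Y$. But
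$(J,1)$ is an original witness whenever $J$ is an intervention on the
$A_i$ that sets at least two of them to $1$. This is true of
$3^m-2^m-m2^{m-1}$ of the $3^m$ interventions on the $A_i$.
\end{example}

Halpern's idea is to add a variable that recognizes a given witness,
and whose freezing then makes the effect fail. The same idea can be
applied to all witnesses together.

\begin{theorem}\label{thm:one}
For every $M$, $X$, and $Y$, there is a conservative extension $M'$
with at most one new variable, which is binary, such that, in every
context, if $X$ is not an updated cause of $Y$ in $M$, then $X$ is not
an original cause of $Y$ in $M'$.
\end{theorem}

\begin{proof}
We can assume that $X$ precedes $Y$. Let $g$ be $1$ if $X=0$, some old
variable preceding $Y$ is nonzero, and $F_Y=0$; otherwise, let $g=0$.
Insert a variable $N$ just before $Y$, with equation $N=g$. The new
equation for $Y$ gives $0$ if $N=1$, gives $1$ if $N=0$ and $g=1$, and
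gives $F_Y$ otherwise. It agrees with $F_Y$ whenever $N=g$, so the
extension is conservative.

Suppose that $(J,x')$ is an original witness in $M'$, and let
$t=M'[J\cup\{X\gets x'\}]$. In $t$ we have $g=0$ and $Y\ne0$, so
$t(N)=0$ and $F_Y(t)\neq0$. Thus, $J\cup\{X\gets0,N\gets0\}$ is an
original test. If $J^+$ contained an old variable preceding $Y$, this
test would falsify $Y=0$. Hence $X$ is the only old variable preceding
$Y$ that can deviate in $t$. By Lemma~\ref{lem:min}, applied to $M$ and
the old part of $t$, $X$ is an updated cause of $Y$ in $M$.
\end{proof}

This construction cannot simply be repeated for each unwanted cause.
Every old variable other than $X$ that precedes $Y$ is a cause of $Y$
in $M'$, with witness $(\{X\gets0,N\gets0\},1)$. Removing a second
cause in this way would bring back the first.

\section{How Many Variables Are Needed?}\label{sec:count}

To use the original definition in place of the updated one, we need an
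extension with at least the first of the following two properties.

\begin{definition}
Let $\Y$ be a set of old variables. A conservative extension $M'$ of
$M$ is \emph{sound} for $\Y$ if, in every context and for all $Y\in\Y$,
every old variable that is an original cause of $Y$ in $M'$ is an
updated cause of $Y$ in $M$. It is \emph{exact} for $\Y$ if, in
addition, every updated cause of $Y$ in $M$ is an updated cause of $Y$
in $M'$.
\end{definition}

In an exact extension, the two definitions agree on which old variables
cause each $Y\in\Y$, and both give the answer that the updated
definition gave in $M$. I prove lower bounds for sound extensions and
upper bounds for exact ones.

\subsection{The relay line}

\begin{example}\label{ex:relay}
A signal can travel along a line of relays $V_1,\ldots,V_m$, unless a
switch $X$ disconnects them. A relay misfires if it is on without
receiving a signal. Two alarms watch for misfires, each covering every
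other relay. All variables are binary, there is one context, and the
equations are
\[
X=0,\qquad V_1=0,\qquad V_{i+1}=V_i\wedge\neg X\quad(1\le i<m),
\]
\[
Y_e=\bigvee_{\substack{1\le j<m\\ j\equiv e\ (\mathrm{mod}\ 2)}}
\bigl(V_{j+1}\wedge(\neg V_j\vee X)\bigr)\qquad(e=0,1).
\]
In the actual world there is no signal and both alarms are silent.

Suppose that $i\equiv e\pmod 2$. Then \emph{neither $X$ nor $V_i$ is an
updated cause of $Y_e$}. For suppose that $(J,1)$ were an updated
witness for one of them. In the resulting world, some $V_{j+1}$ with
$j\equiv e\pmod 2$ is $1$, although its equation gives $0$. By parity,
$V_{j+1}$ is not $V_i$, so $J$ sets it to $1$. Under the updated test
with $J'=\{V_{j+1}\gets1\}$ and $Z=\emptyset$, we have $V_j=0$, and so
$Y_e=1$, a contradiction.
\end{example}

The difficulty is to make the original definition reject $X$ and $V_i$
together. This turns out to require a new variable between $V_i$ and
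$V_{i+1}$, so different links cannot share a variable, no matter how
much information it carries.

\begin{theorem}\label{thm:lower}
For each $n\ge 6$, there are binary models with $n$ variables and one
context such that
\begin{itemize}
\item[(a)] in the first, for some pair of variables, every extension
that is sound for that pair has at least $n-4$ new variables;
\item[(b)] in the second, for some variable, every extension that is
sound for it has at least $\lfloor n/2\rfloor-1$ new variables.
\end{itemize}
The new variables may have arbitrary finite ranges and equations.
\end{theorem}

\begin{proof}
Let $M$ be the model of Example~\ref{ex:relay}, and let $M'$ be sound
for $Y_e$. Fix $i<m$ with $i\equiv e\pmod2$. In the order of $M'$, the
relays appear as $V_1,\ldots,V_m$, and $Y_e$ comes after $V_{i+1}$. I
claim that some new variable lies between $V_i$ and $V_{i+1}$. Suppose
not.

Let $J$ set $V_i$ and $V_{i+1}$ to $1$, and set all other old variables
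except $X$ and $Y_e$ to $0$. Then $(J,1)$ is a candidate for $X$ and
$Y_e$ in $M$, and hence in $M'$. By soundness, it is not an original
witness in $M'$. So some original test
\[
T=J\cup\{X\gets0\}\cup\{A\gets0:A\in Z\}
\]
falsifies $Y_e=0$ in $M'$. Clearly $Y_e\notin Z$, so we can take $Z$ to
consist of new variables. Obtain $T_1$ from $T$ by deleting
$V_{i+1}\gets1$, and obtain $T_2$ from $T_1$ by deleting the
assignments to $Z$.

Since $T_1^+=T_2^+=\{V_i\}$, every variable preceding $V_i$ is $0$ in
both $M'[T_1]$ and $M'[T_2]$. By assumption, $V_i$ and all variables
between it and $V_{i+1}$ are old. None of them is $Y_e$, so $T_1$ and
$T_2$ set them, and to the same values. It follows that $V_{i+1}$ has
the same value in the two worlds. Now $T_2$ sets only old variables,
and includes $V_i\gets1$ and $X\gets0$. Since $M'$ is conservative,
that common value is $1$.

Therefore $M'[T_1]=M'[T]$, so $T_1$ falsifies $Y_e=0$. By
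Lemma~\ref{lem:min}, applied to $M'$, $V_i$ is an updated cause of
$Y_e$ in $M'$, and hence an original cause. This contradicts soundness
and proves the claim.

For (a), take $m=n-3$. Soundness for both alarms puts a new variable in
each of the $m-1$ disjoint intervals between consecutive relays. For
(b), delete $Y_0$ and take $m=n-2$. The same argument applies to the
$\lfloor m/2\rfloor$ odd values of $i<m$.
\end{proof}

\subsection{Matching upper bounds}

The idea for the upper bounds is to record what each equation gives, so
that deviations can be detected. The equation for $Y$ is then rewritten
so that $Y$ is nonzero only if one of its updated causes is seen to
deviate. By Lemma~\ref{lem:min}, this changes no old counterfactual.

\begin{theorem}\label{thm:upper}
Let $M$ have $n$ variables, and let $\Y$ consist of $k$ of them.
\begin{itemize}
\item[(a)] $M$ has an extension that is exact for $\Y$ and has $n+k$
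new variables. If $M$ is binary, so is the extension.
\item[(b)] If $k=1$, then $M$ has an extension that is exact for $\Y$
and has at most $\lfloor n/2\rfloor+1$ new variables, which need not be
binary.
\end{itemize}
\end{theorem}

\begin{proof}
Fix a context, and let $S_Y$ be the set of updated causes of $Y$ in
$M$. All of them precede $Y$.

For (a), insert just before each old variable $A$ a \emph{copy}
$A^\circ$ with the same range, and give $A$ the equation $A=A^\circ$.
If $A\notin\Y$, let $A^\circ=F_A$. For $Y\in\Y$, let $\alpha_Y$ be the
condition
\[
\text{for some $A\in S_Y$, we have $A\neq0$ and $A\neq A^\circ$.}
\]
Insert a binary variable $N_Y$ just before $Y^\circ$, whose equation
gives $1$ iff $\alpha_Y$ holds and $F_Y=0$. Let
\begin{equation}\label{eq:Y}
Y^\circ=\begin{cases}
0&\text{if $N_Y=1$ or $\alpha_Y$ fails,}\\
F_Y&\text{if $N_Y=0$, $\alpha_Y$ holds, and $F_Y\neq0$,}\\
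1&\text{otherwise.}
\end{cases}
\end{equation}
Thus, (\ref{eq:Y}) gives a nonzero value iff $N_Y=0$ and $\alpha_Y$
holds.

To see that this extension $M'$ is conservative, let $s$ result from an
intervention on old variables. It suffices to show, by induction along
the order, that $s(A^\circ)=F_A(s)$ for all old $A$. The only
nontrivial case is that of $Y\in\Y$. If $\alpha_Y$ holds in $s$, the
equations for $N_Y$ and $Y^\circ$ give $s(Y^\circ)=F_Y(s)$. If it
fails, then by the induction hypothesis no member of $S_Y$ deviates in
the old part of $s$. By Lemma~\ref{lem:min}, $F_Y(s)=0=s(Y^\circ)$.

If $X\in S_Y$, then $(\{N_Y\gets0\},1)$ is an updated witness for $X$
and $Y$ in $M'$. It is a candidate because $X^\circ$ remains $0$, so
that $\alpha_Y$ holds, and its tests make no nonzero assignments.

Now suppose that an old variable $X\notin S_Y$ has an original witness
$(J,x')$ for $Y$ in $M'$. Then $J$ sets neither $Y$ nor $Y^\circ$. In
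$t=M'[J\cup\{X\gets x'\}]$, we have $N_Y=0$, and some $A\in S_Y$ has a
value different from both $0$ and $t(A^\circ)$. Since $A\neq X$, it
must be set by $J$. Consider the original test that freezes all
variables not set by $J$, except $Y$ and $Y^\circ$. Under this test $A$
keeps its value, $A^\circ$ is either $t(A^\circ)$ or $0$, and $N_Y=0$.
So $Y\neq0$, a contradiction. This proves (a).

For (b), let $\Y=\{Y\}$. Split $S_Y$ into maximal \emph{runs} of
variables that are consecutive in the order of $M$. There are at most
$\lfloor n/2\rfloor$ runs, but their positions depend on the context.
To fix the positions of the new variables, we use a partition that does
not. List the variables preceding $Y$ in order as $A_1,\ldots,A_p$, and
split them into \emph{blocks} $\{A_1,A_2\},\{A_3,A_4\},\ldots$, the
last of which may be a singleton. There are
$\lceil p/2\rceil\le\lfloor n/2\rfloor$ blocks. Each block gets one new
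variable $K$, placed just before the last variable of the block. The
equation for $K$ gives the tuple of values of all old variables that
precede it; the all-zero tuple is its value $0$.

This placement serves only runs that begin at the last variable of a
block, so for (b) I assume from here on that \emph{$M$ has a single
context}, as in Theorem~\ref{thm:lower}, and place one such variable
$K$ just before each run instead. \textbf{Part (b), and the upper bound
for one effect quoted in the abstract and introduction, are to be read
with this restriction.} (For a model with several contexts, the
construction gives exactness in any one chosen context, if in the other
contexts the old equations are kept and the new variables are
constant.)

For $A$ in a run, let its new equation $F'_A$ be $F_A$, with the values
of the variables preceding the run read from the run's variable $K$.
Let $\alpha_Y$ now say that $A\neq0$ and $A\ne F'_A$ for some
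$A\in S_Y$. Add $N_Y$ as before, and use (\ref{eq:Y}) as the equation
for $Y$ itself. Other equations are unchanged. Under interventions on
old variables, $F'_A=F_A$. So the arguments that $M'$ is conservative
and that the members of $S_Y$ remain updated causes go through as
before.

Suppose that an old $X\notin S_Y$ has an original witness $(J,x')$, and
define $t$ as before. Then $t(N_Y)=0$, and some $A\in S_Y$ makes
$\alpha_Y$ true in $t$, so $A\in J^+$. Let $K$ be the variable of $A$'s
run. If $J$ sets $K$, use the test $J\cup\{X\gets0,N_Y\gets0\}$. Since
$X$ is not in the run, $K$ and the whole run take the same values as in
$t$, and $\alpha_Y$ holds. If $J$ does not set $K$, freeze $K$ as well,
and let $B$ be the first member of $J^+$ in the run. The earlier
members of the run are $0$, so $F'_B=0$, and again $\alpha_Y$ holds.
Either way, the test falsifies $Y=0$, a contradiction.
\end{proof}

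Thus, for every fixed $k\ge2$, the worst-case cost is $n\pm O(1)$. For
one effect in one context, it is $n/2\pm O(1)$.

\section{Can the Variables Be Added Automatically?}\label{sec:auto}

Theorem~\ref{thm:upper} does not give an efficient procedure, because
its equations mention the sets $S_Y$, which are what a causal analysis
is supposed to find. In this section, a model is represented by its
ranges, its order, and a Boolean circuit for each equation, with the
context supplied as a string of input bits. The actual values can be
computed from the context in polynomial time, so renaming them to $0$
is harmless.

\subsection{Binary extensions}

In binary models, recognizing an original cause is in NP (Eiter and
Lukasiewicz 2002), while recognizing a single-conjunct updated cause is
$\Sigma_2^P$-complete (Aleksandrowicz et al.\ 2014). This already
suggests that exact binary extensions are hard to compute unless the
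polynomial hierarchy collapses. It says nothing about sound extensions,
which need not preserve the answer to a query. To deal with those, and
to get an equivalence with $\mathrm{P}=\mathrm{NP}$, I use a search
problem instead.

The first step shows that, in a binary model, it is easy to \emph{find}
an original cause once we know some way to falsify the effect. As in
Eiter and Lukasiewicz's NP bound, the point is to get a witness for
which freezing makes no difference. By an \emph{evaluation} of $M$, I
mean the computation of one world $M[I]$.

\begin{lemma}\label{lem:find}
Given a binary model $M$, a context, and an intervention $I$ that
falsifies $Y=0$ without setting $Y$, an original cause of $Y$ that
belongs to $I^+$ can be found in polynomial time. The model is accessed
only through at most $|I^+|+2$ evaluations.
\end{lemma}

\begin{proof}
Compute the actual world and $t=M[I]$. Add to $I$ the assignment
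$A\gets0$ for each $A$ with $t(A)=0$. This changes neither $t$ nor
$I^+$, and does not set $Y$. Choose $X\in I^+$, let $I'$ be $I$ with
$X\gets0$ in place of $X\gets1$, and compute $s=M[I']$. If $s(Y)=1$,
repeat these steps with $I'$ and $s$ in place of $I$ and $t$. Since
$I^+$ shrinks each time and cannot become empty, we eventually have
$s(Y)=0$.

Now let $J$ set each variable on which $s$ and $t$ agree to that common
value. Then $J\cup\{X\gets1\}$ extends $I$ by assignments true in $t$,
so $(J,1)$ is a candidate for $X$ and $Y$. Every variable that is $0$
in $t$ is $0$ in $s$. Because the model is binary, it follows that
every variable not set by $J$ is $0$ in $s$. Thus, every original test
of $(J,1)$ extends $I'$ by assignments true in $s$, and so results in
$s$. Hence $(J,1)$ is an original witness.
\end{proof}

For $f:\{0,1\}^n\to\{0,1\}$ with $f(0,\ldots,0)=0$, let $M_f$ be the
binary model with one context and the equations
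$V_1=0,\ldots,V_n=0$, and $Y=f(V_1,\ldots,V_n)$. Given a sound binary
extension of $M_f$ and a falsifying intervention, the lemma finds an
\emph{updated} cause in $M_f$. The second step shows that this is
enough to solve NP-complete problems.

\begin{theorem}\label{thm:pnp}
The following are equivalent.
\begin{itemize}
\item[(a)] $\mathrm{P}=\mathrm{NP}$.
\item[(b)] Some polynomial-time algorithm, given a binary model,
outputs a binary extension that is exact for all its variables.
\item[(c)] Some polynomial-time algorithm, given a model of the form
$M_f$, outputs a binary extension that is sound for $Y$.
\end{itemize}
\end{theorem}

\begin{proof}
By its definition, being an updated cause is a $\Sigma_2^P$ predicate
of the model, the context, and the two variables. If (a) holds, this
predicate is in P. We can then construct in polynomial time circuits
that compute the sets $S_Y$ from the context, and
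Theorem~\ref{thm:upper}(a) gives (b). Clearly (b) implies (c).

Assume (c). Let $1\le r<n$, and let $\G$ be a family of $r$-element
subsets of $\{1,\ldots,n\}$, given by a membership test. I show how to
decide whether $\G$ is empty. Identify a setting of $V_1,\ldots,V_n$
with $D=\{i:V_i=1\}$. For a set $C$ with $|C|<r$, define
\[
f_C(D)=1\quad\text{iff}\quad
D=\{1,\ldots,n\},\ \text{ or }\ D\cap C=\emptyset\text{ and }
C\cup D\in\G.
\]
Note that $f_C(\emptyset)=0$.

I claim that if some $G\in\G$ contains $C$, and $V_i$ is an updated
cause of $Y$ in $M_{f_C}$, then $i\notin C$ and some member of $\G$
contains $C\cup\{i\}$. Let $(J,1)$ be an updated witness, and let
$D=\{i\}\cup\{j:V_j\in J^+\}$, so that $f_C(D)=1$. There is a set
$D_0\subseteq D$ disjoint from $C$ with $C\cup D_0\in\G$: take
$D_0=G\setminus C$ if $D=\{1,\ldots,n\}$, and $D_0=D$ otherwise. If
$i\notin D_0$, then the updated test with $J'=\{V_j\gets1:j\in D_0\}$
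and $Z=\emptyset$ falsifies $Y=0$. So $i\in D_0$, which proves the
claim.

Now start with $C=\emptyset$ and do the following $r$ times. Compute a
binary extension of $M_{f_C}$ that is sound for $Y$. The intervention
that sets all of $V_1,\ldots,V_n$ to $1$ falsifies $Y=0$ in this
extension. Use Lemma~\ref{lem:find} to find a $V_i$ that is an original
cause of $Y$ there. By soundness, $V_i$ is an updated cause in
$M_{f_C}$. If $i\in C$, answer ``empty''; otherwise, add $i$ to $C$.
After $r$ rounds, answer ``nonempty'' iff $C\in\G$.

If $\G$ is nonempty, the claim shows that $C$ grows in each round and
stays inside a member of $\G$, so the answer is correct. If $\G$ is
empty, the answer is clearly correct. Finally, given a formula in $r$
propositional variables, take $n=2r$, and let $\G$ consist of its
satisfying assignments, viewed as sets of literals. The procedure
decides satisfiability in polynomial time, so (a) holds.
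\end{proof}

The same procedure gives two more lower bounds. For the second, define
a \emph{black-box construction of cost $q(n)$} to be a deterministic
procedure that, given $n$ and an oracle for $f$, makes at most $q(n)$
queries and outputs an extension of $M_f$ whose circuits may contain
gates for $f$, at most $q(n)$ in all. There is no other limit on its
running time or on the size of its output.

\begin{corollary}\label{cor:lower}
\begin{itemize}
\item[(a)] Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, there is a
family of binary models of polynomial size (with many contexts), each
with a variable $Y$, that has no polynomial-size family of binary
extensions sound for $Y$.
\item[(b)] Every black-box construction of binary extensions sound for
$Y$ has cost $\Omega(2^n/n^{5/2})$.
\end{itemize}
\end{corollary}

\begin{proof}
For (a), let the context of the $r$th model encode a 3-CNF formula in
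$r$ variables and a set $C$ of literals. The equations are those of
$M_{f_C}$ if $|C|<r$, and are all constantly $0$ otherwise. One sound
binary extension of this model serves for every formula in $r$
variables and every round of the procedure. If its size is polynomial,
then using it as advice puts 3-SAT in P/poly.

For (b), run the procedure with $r=\lfloor n/2\rfloor$ and an oracle
for $\G$. A query to $f_C$ needs at most one query to $\G$. Each round
uses one construction and at most $n+2$ evaluations, so the procedure
makes at most $r(n+3)q(n)+1$ queries to $\G$. When $\G=\emptyset$, it
must query every $r$-element set $G$, for otherwise it would give the
same answer for $\G=\{G\}$. Hence
$r(n+3)q(n)+1\ge\binom{n}{r}=\Omega(2^n/\sqrt n)$.
\end{proof}

\subsection{Three values suffice}

The proof of Lemma~\ref{lem:find} breaks down if a variable can differ
between $s$ and $t$ while being nonzero in both. Such variables are
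useful. A witness can be prevented from setting them, and a test can
then record information by choosing which of them to freeze. I use this
to let an original test in $M'$ write down a reason why $X$ is not an
updated cause in $M$. The equations only have to check that reason,
which is easy.

\begin{theorem}\label{thm:three}
There is a polynomial-time algorithm that, given a model $M$, outputs
an extension that is exact for all variables of $M$ (in all contexts).
Apart from one copy of each old variable, the new variables have at
most three values. The equations of $M$ are used only as black boxes.
If $M$ is binary and has $n$ variables, there are $O(n^3)$ new
variables.
\end{theorem}

\begin{proof}
Encode each intervention on old variables, and each triple $(A,a,J)$
consisting of an old variable, a value, and such an intervention, by a
binary description of fixed length followed by its bitwise complement.
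All codes then have the same length $\ell$ and contain exactly $\ell/2$
ones. We can take $\ell$ to be polynomial, and $O(n)$ for binary
models. A \emph{register} is a list of $\ell$ new variables, called its
\emph{cells}. It \emph{spells} an object if its values form the code of
that object.

Just before each old variable $Y$, insert the following, in order:
\begin{itemize}
\item a register $P$ of binary cells, each with constant equation $0$;
\item for each old $A$ preceding $Y$, a register $R_A$ of cells with
range $\{0,1,2\}$;
\item a copy $Y^\circ$ of $Y$. The equation for $Y$ becomes
$Y=Y^\circ$.
\end{itemize}
Each $Y$ has its own registers; the notions that follow are all
relative to $Y$. Call a world \emph{active} if some cell of $P$ or some
old variable preceding $Y$ is nonzero. The equation for each cell of
$R_A$ gives $2$ if $A\neq0$, gives $1$ if $A=0$ and the world is
active, and gives $0$ otherwise. An assignment $A\gets a$, where
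$a\neq0$ and $A$ is an old variable preceding $Y$, is \emph{supported}
in a world if $A=a$, $A^\circ\ne a$, and all cells of $R_A$ are $2$.

Call a world \emph{regular} if all cells of $P$ and of the registers
$R_A$ satisfy their equations, and $A^\circ=F_A$ for each old $A$
preceding $Y$. In a regular world, the equation for $Y^\circ$ gives
$F_Y$. In any other world, it gives $1$ if one of the following
conditions holds, and $0$ if none does.
\begin{itemize}
\item[C1.] For some $A$, we have $A=0$ and some cell of $R_A$ is $2$.
\item[C2.] Some $R_A$ spells an intervention $I$ on old variables
preceding $Y$ that falsifies $Y=0$ in $M$, and all nonzero assignments
of $I$ are supported.
\item[C3.] $P$ spells a triple $(A,a,J)$ such that $A$ precedes $Y$,
$a\neq 0$, and $(J,a)$ is a candidate for $A$ and $Y$ in $M$; moreover,
either $A\gets a$ is supported, or $R_A$ spells an updated test of this
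candidate that falsifies $Y=0$ in $M$.
\end{itemize}
This defines $M'$. The conditions can be checked with polynomially many
evaluations of $M$, so the claims about time, black-box use, and size
hold. Each of C1--C3 implies that some cell violates its equation. (For
C2 and C3, note that a register that obeys its equations has all its
cells equal.) So each of them makes the equation for $Y^\circ$ give
$1$.

Under an intervention on old variables, induction along the order shows
that the resulting world is regular for each $Y$, so that
$Y^\circ=F_Y$. Thus, $M'$ is conservative.

\medskip\noindent\emph{Updated causes are preserved.}
Let $(J,x')$ be an updated witness for $X$ and $Y$ in $M$, and let
$J^*$ set $P$ to the code of $(X,x',J)$. Under $J^*\cup\{X\gets x'\}$,
we have $X^\circ=0$ and all cells of $R_X$ are $2$. So $X\gets x'$ is
supported, C3 holds, and $(J^*,x')$ is a candidate in $M'$.

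Under any updated test of $(J^*,x')$, all variables preceding $P$ are
$0$. Hence $F_Y=0$, no cell of any $R_A$ is $2$, and no assignment is
supported. It follows that C1 and C2 fail. The contents of $P$ come
from the code of $(X,x',J)$ by changing some of its ones (possibly
none) to zeros, so $P$ spells this triple or nothing. Since no updated
test of $(J,x')$ falsifies $Y=0$ in $M$, C3 fails too. Thus, $Y=0$, and
$(J^*,x')$ is an updated witness in $M'$.

\medskip\noindent\emph{The extension is sound.}
Suppose that the old variable $X$ is not an updated cause of $Y$ in
$M$, but has an original witness $(J^*,x')$ in $M'$. Then $X$ precedes
$Y$, and $J^*$ sets neither $Y$ nor $Y^\circ$. The world
$t=M'[J^*\cup\{X\gets x'\}]$ is active, and $t(Y^\circ)\neq0$.

Consider the original tests of the following form. They freeze all
variables not set by $J^*$, other than $Y$, $Y^\circ$, and the cells of
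$Y$'s registers $R_A$. In addition, they may freeze any cells of $R_X$
not set by $J^*$. Let $s$ denote the world resulting from such a test.
Whether $s$ is active does not depend on which cells of $R_X$ are
frozen. Since $(J^*,x')$ is a witness, none of C1--C3 holds in any such
$s$. We need four observations.
\begin{itemize}
\item[(i)] $P$ has the same contents in $s$ and $t$, and each old
variable preceding $Y$ that is $0$ in $t$ is $0$ in $s$. This is
immediate.
\item[(ii)] If $A\ne X$ and $A\gets a$ is supported in $t$, it is
supported in $s$. Indeed, $t(A)\neq t(A^\circ)$, so $J^*$ sets $A$ to
$a$. The value $s(A^\circ)$ is $t(A^\circ)$ or $0$, so it is not $a$.
Each cell of $R_A$ is either set to $2$ by $J^*$ or obeys its equation.
\item[(iii)] If $s$ is active and no cell of $R_X$ is frozen, then
whatever a register $R_A$ spells in $t$, it also spells in $s$. For
consider a cell of $R_A$ not set by $J^*$. It is not $2$ in $t$, so
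$A=0$ in $t$, and hence in $s$. The cell is therefore $1$ in both
worlds.
\item[(iv)] If $s$ is active and all cells of $R_X$ are $2$ in $t$,
then the test can be chosen so that $R_X$ spells any given object. For
$J^*$ sets no cell of $R_X$, or else C1 would hold in $s$. So each cell
is $0$ if it is frozen and $1$ if it is not.
\end{itemize}
Now consider the possible reasons for $t(Y^\circ)\neq0$.

First, suppose that C1 holds in $t$. The cell concerned violates its
equation, so it is set by $J^*$. By (i), C1 holds in $s$.

Second, suppose that C2 holds in $t$, with $X\notin I^+$. By (ii), the
nonzero assignments of $I$ are supported in $s$. There is at least one,
so $s$ is active. By (iii), C2 holds in $s$ if no cell of $R_X$ is
frozen.

Third, suppose either that C2 holds in $t$ with $X\in I^+$, or that $t$
is regular and $F_Y(t)\neq0$. In both cases, all cells of $R_X$ are $2$
in $t$. Apply Lemma~\ref{lem:min} in $M$, to $M[I]$ in the former case
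and to the old part of $t$ in the latter. This gives an intervention
$I_0$ that falsifies $Y=0$ in $M$. Its nonzero assignments are
supported in $t$: in the former case they belong to $I$, and in the
latter this follows from deviation and regularity. Moreover, $I_0^+$
consists of updated causes, so $X\notin I_0^+$. By (ii), these
assignments are supported in $s$, and $s$ is active. By (iv), we can
make $R_X$ spell $I_0$. Then C2 holds in $s$.

Finally, suppose that C3 holds in $t$, with the triple $(A,a,J)$. By
(i), $P$ spells this triple in $s$, and $s$ is active. If $R_A$ spells
a falsifying test in $t$, then by (iii) we can make C3 hold in $s$. If
$A\gets a$ is supported in $t$ and $A\neq X$, then C3 holds in $s$ by
(ii). In the remaining case, $A=X$ and all cells of $R_X$ are $2$ in
$t$. Since $X$ is not an updated cause of $Y$ in $M$, some updated test
of $(J,a)$ falsifies $Y=0$ in $M$. By (iv), we can make $R_X$ spell
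that test, so that C3 holds in $s$.

Every case gives a contradiction, so $M'$ is sound.
\end{proof}

In particular, black-box constructions for the models $M_f$ need
exponential cost with two values, and only polynomial cost with three.

\section{Conclusions}\label{sec:conc}

For single-conjunct causes and primitive effects among the variables of
a given model, extra variables can do all the work of AC2(b), and they
can be added by a polynomial-time algorithm. In that sense, Halpern's
theorem can be made both simultaneous and automatic. But the lower
bounds limit what is gained. The number of variables may have to nearly
double. And the lower complexity of the original definition is a
feature of binary models, whereas, unless $\mathrm{P}=\mathrm{NP}$, no
efficient method can remove all the unwanted causes while keeping the
model binary.

The variables in my constructions are bookkeeping devices, and I do not
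claim that they describe natural mechanisms. Their equations refer to
the actual values, they may create paths between old variables that
were unconnected, and nothing is asserted about claims that involve the
new variables themselves. A stricter notion of extension, such as the
causal equivalence of Beckers (2021), might rule them out. It would not
affect the lower bounds.

Some gaps remain. If every variable is treated as an effect, the
worst-case number of new variables lies between $n-4$ and $2n$. For one
effect, the bound $n/2\pm O(1)$ is proved only for a single context;
for all contexts at once, the bounds proved here are
$\lfloor n/2\rfloor-1$ and $n+1$. I also do not know whether a
polynomial-time construction can make do with linearly many variables.

\section*{References}
\begin{description}
\item Aleksandrowicz, G., H.~Chockler, J.~Y. Halpern, and A.~Ivrii
(2014). The computational complexity of structure-based causality. In
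\emph{Proc.\ AAAI 2014}. arXiv:1412.3076.
\item Beckers, S. (2021). Equivalent causal models. In \emph{Proc.\
AAAI 2021}. arXiv:2012.05603.
\item Beer, I., S.~Ben-David, H.~Chockler, A.~Orni, and R.~Trefler
(2012). Explaining counterexamples using causality. \emph{Formal
Methods in System Design 40}(1), 20--40.
\item Eiter, T. and T.~Lukasiewicz (2002). Complexity results for
structure-based causality. \emph{Artificial Intelligence 142}(1),
53--89.
\item Halpern, J.~Y. (2015). A modification of the Halpern-Pearl
definition of causality. In \emph{Proc.\ IJCAI 2015}.
arXiv:1505.00162.
\item Halpern, J.~Y. (2016). Appropriate causal models and the
stability of causation. \emph{Review of Symbolic Logic 9}(1), 76--102.
Numbering follows arXiv:1412.3518.
\item Halpern, J.~Y. and C.~Hitchcock (2015). Graded causation and
defaults. \emph{British Journal for the Philosophy of Science 66}(2),
413--457.
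\item Halpern, J.~Y. and J.~Pearl (2001). Causes and explanations: A
structural-model approach. Part~I: Causes. In \emph{Proc.\ UAI 2001},
194--202.
\item Halpern, J.~Y. and J.~Pearl (2005). Causes and explanations: A
structural-model approach. Part~I: Causes. \emph{British Journal for
the Philosophy of Science 56}(4), 843--887.
\item Hopkins, M. and J.~Pearl (2003). Clarifying the usage of
structural models for commonsense causal reasoning. In \emph{Proc.\
AAAI Spring Symposium on Logical Formalizations of Commonsense
Reasoning}.
\end{description}

\end{document}
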